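# Relaxation thresholds for domain decomposition in linear inverse problems with sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse solutions of a linear inverse problem are commonly computed by minimizing a least-squares discrepancy plus an $\ell_1$ penalty. Fornasier proposed to split the coefficients into $N\ge2$ subdomains, to perform several thresholded Landweber steps on each, and to combine the corrections either sequentially or in parallel with weight $\theta=1/N$. He proved that strong accumulation points exist and are minimizers. We show that if the local operators have squared norm at most $\rho<2$ and $0<N\theta<\min\{19/10,\,2/\rho\}$, then the whole parallel sequence converges to a minimizer, linearly in $\ell_1$. The numbers of inner steps are arbitrary, and no injectivity or uniqueness is assumed. As a condition valid for all such problems and all numbers of inner steps, the bound on $N\theta$ is optimal when $\rho\ge20/19$. For smaller $\rho$ the optimal bound lies in $[19/10,2)$. We also show that the unaveraged two-domain method, whose convergence was left open, can cycle. Finally, we estimate the worst-case contraction factor of the parallel method from both sides and prove linear convergence of the sequential method for $\rho<2$.

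## 1. Introduction: sparse recovery by thresholding and subspace corrections

In a linear inverse problem one seeks an object from indirect data $g$, which we take in a real Hilbert space $\mathcal H$. Once the object is expanded in a frame indexed by a countable set $\Lambda$, the unknown becomes a real sequence $u$, and the measurements are described by a bounded operator $T:\ell_2(\Lambda)\to\mathcal H$. Sparse reconstructions are obtained by minimizing

$$\mathcal J(u)=\|Tu-g\|^2+\tau\|u\|_1,\qquad \tau>0. \tag{1}$$

The basic method is the thresholded Landweber iteration

$$u^{(n+1)}=\mathbb S_\tau\big(u^{(n)}+T^*(g-Tu^{(n)})\big), \tag{2}$$

where $\mathbb S_\tau$ applies $s\mapsto\operatorname{sign}(s)(|s|-\tau/2)_+$ to each component. For $\|T\|<1$ it converges in norm [5]. The convergence is linear, as shown in [3] under additional hypotheses, in [2] in finite dimensions, and in [8] in general.

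Fornasier [7] proposed to accelerate (2) by splitting $\Lambda$ into $N$ parts and running a few steps of (2) on each part while the others are frozen. In the parallel version, the local corrections are added with weight $\theta=1/N$. His main results [7, theorems 3.8 and 4.2] state that, for $\|T\|<1$ and fixed numbers of inner steps, the sequential and parallel iterates have strong accumulation points, all of which minimize $\mathcal J$. He conjectured that the accumulation point is unique and equals the limit of (2). He also left open the convergence of the unaveraged method with $N=2$ and $\theta=1$, and asked for an a priori estimate of the trade-off between inner and outer iterations.

Later work on the admissible weight can be described through a coupling constant $\omega\le N$, defined in (4) below. The additive Schwarz theory of Park [14], and the aggregation rule of [13] with unmodified local problems, correspond to the range $\theta\omega\le1$. Larger weights are available when each correction minimizes a quadratic model plus the penalty. This covers one inner step and exact local solution; compare [16].

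The closest results for approximate local solutions are those of Lee and Wright [11] and Lee and Chang [10]. At relative accuracy $\eta<1$, their guaranteed step is smaller than the one for exact solution by the factor $1+\sqrt\eta$. A given number of thresholding steps provides no relative accuracy uniformly in $T$, so the uniform range obtained in this way is again $\theta\omega\le1$. For linear systems, arbitrary numbers of inner steps can be treated by matrix arguments [4], but these do not apply once the active set changes during the inner loop.

Let $\rho<2$ bound the squared norms of the local operators, and let $0<\theta\le1$. We prove the following.

1. If $\theta\omega<\min\{19/10,\,2/\rho\}$, the parallel iterates converge linearly in $\ell_1(\Lambda)$ to a minimizer. The numbers of inner steps may vary freely, and the constants in the convergence bound do not depend on them. Under the normalization of [7], every $\theta<1.9/N$ is allowed.
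2. Over all such problems and all numbers of inner steps, the threshold for $N\theta$ equals $2/\rho$ if $\rho\ge20/19$. Otherwise it belongs to $[19/10,2)$; we do not determine its exact value in that case.
3. The unaveraged two-domain method with fixed numbers of inner steps converges for all problems with $\rho<1$ if and only if both numbers are at most two. With sufficiently many inner steps it can cycle even when $\|T\|<1$ and $T$ is invertible.
4. In the range of item 1, and for fixed numbers of inner steps, the worst-case contraction factor is controlled from both sides by one condition number, in which those numbers appear explicitly.

The main new tool is proposition 3.3, a descent inequality for the last inner iterate whose constant does not depend on the number of steps. The passage from descent to linear convergence follows the error bound method of [2, 12, 16], together with the finite extended support used in [3, 8].

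Section 2 defines the algorithms, and section 3 studies the local problems. Section 4 contains the convergence theorem and the counterexamples. Section 5 treats the cost of the inner steps. Section 6 covers the sequential method and a variant with averaged inner iterates, and shows that the limit can differ from that of (2).

## 2. Domain decomposition methods with inner iterations

Let $\Lambda=\Lambda_1\cup\dots\cup\Lambda_N$ be a partition, with $N\ge2$. We regard $\ell_2(\Lambda_i)$ as a subspace of $\ell_2(\Lambda)$, write $z=\sum_i z_i$ accordingly, and denote by $T_i$ the restriction of $T$ to $\ell_2(\Lambda_i)$. Norms without a subscript are Hilbert space norms. Throughout, $\rho$ and $\omega$ are positive constants such that

$$\max_i\|T_i\|^2\le\rho<2, \tag{3}$$

$$\|Tz\|^2\le\omega\sum_{i=1}^N\|Tz_i\|^2\qquad\text{for all }z\in\ell_2(\Lambda). \tag{4}$$

One can always take $\omega=N$. The set $\mathcal M$ of minimizers of $\mathcal J$ is non-empty, by coercivity and weak lower semicontinuity. We put $e(u)=\mathcal J(u)-\min\mathcal J$.

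Given $u\in\ell_1(\Lambda)$ and an index $i$, define $x_k\in\ell_2(\Lambda_i)$ by

$$x_0=0,\qquad u_i+x_k=\mathbb S_\tau\big(u_i+x_{k-1}+T_i^*(g-Tu-Tx_{k-1})\big). \tag{5}$$

The *local correction* after $L\ge1$ inner steps is $d_i(u,L)=x_L$. The parallel method starts from $u^{(0)}\in\ell_1(\Lambda)$ and computes

$$u^{(n+1)}=u^{(n)}+\theta\sum_{i=1}^N d_i\big(u^{(n)},L_i^{(n)}\big),\qquad 0<\theta\le1. \tag{6}$$

We call the positive integers $L_i^{(n)}$ the *inner counts*. For $N=2$ and fixed counts, $\theta=1/2$ gives algorithm (29) of [7], and $\theta=1$ gives the unaveraged algorithm (28) of [7].

The sequential method applies each correction before computing the next:

$$u^{[0]}=u^{(n)},\qquad u^{[i]}=u^{[i-1]}+d_i\big(u^{[i-1]},L_i^{(n)}\big),\qquad u^{(n+1)}=u^{[N]}. \tag{7}$$

## 3. Analysis of the local problems

### 3.1. Descent produced by the inner iterations

Fix $u\in\ell_1(\Lambda)$, an index $i$ and a count $L$. For $x,y\in\ell_2(\Lambda_i)$ put

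$$\phi(x)=\mathcal J(u+x)-\mathcal J(u),\qquad b(x,y)=\langle x,y\rangle-\langle Tx,Ty\rangle,$$

and abbreviate $b(x)=b(x,x)$. Let

$$\kappa=\min\Big\{\frac9{10},\ \frac2\rho-1\Big\},\qquad \varepsilon=\frac{1-\kappa}2 .$$

By (3), $\|x\|^2\ge(1-\varepsilon)\|Tx\|^2$ on $\ell_2(\Lambda_i)$. The form $b$ may be indefinite, but

$$b_+(x,y)=b(x,y)+\varepsilon\langle Tx,Ty\rangle$$

is positive semidefinite. For the iterates (5) we write

$$v_k=x_k-x_{k-1},\qquad \alpha_k=Tv_k,\qquad a=Tx_L,\qquad \beta_k=T(x_L-x_k),$$

$$\psi_k=\phi(x_k)-\phi(x_L),\qquad D=\psi_0=-\phi(x_L).$$

Thus $D$ is the decrease of $\mathcal J$ achieved by the inner loop.

The relation $w=\mathbb S_\tau(y)$ means that $2(y-w)$ is a subgradient of $\tau\|\cdot\|_1$ at $w$. Applying this to (5) and expanding the quadratic part of $\phi$, we obtain

$$\phi(z)\ge\phi(x_k)+2b(v_k,x_k-z)+\|T(x_k-z)\|^2 \tag{8}$$

for all $z\in\ell_2(\Lambda_i)$ and $k\ge1$. The choice $z=x_{k-1}$, together with $2\|v_k\|^2\ge(1+\kappa)\|\alpha_k\|^2$, gives

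$$\psi_{k-1}-\psi_k\ge2b(v_k)+\|\alpha_k\|^2\ge\kappa\max\{\|\alpha_k\|^2,\|v_k\|^2\}. \tag{9}$$

The choice $z=x_{k+1}$, combined with (9) at index $k+1$, gives

$$b(v_k,v_{k+1})\ge b(v_{k+1})+\|\alpha_{k+1}\|^2,\qquad 1\le k<L. \tag{10}$$

We first collect some standard consequences. Part (ii) uses the telescoping argument of [1].

**Lemma 3.1.** *The inner iterates satisfy:*

*(i) $D\ge\kappa\sum_{k=1}^L\|\alpha_k\|^2$ and $D\ge\kappa\|x_L\|^2/L$;*

*(ii) $D\ge\kappa\big(-\phi(z)-\|z\|^2/L\big)$ for every $z\in\ell_2(\Lambda_i)$;*

*(iii) $\|x_L\|\le2\|\hat x\|$ for every minimizer $\hat x$ of $\phi$.*

**Proof.** Part (i) follows by summing (9) and using $\|x_L\|^2\le L\sum_k\|v_k\|^2$.

For (ii), insert $2b(v_k,z-x_k)=b(z-x_{k-1})-b(z-x_k)-b(v_k)$ in (8) and sum over $k$. Since $b(z-x_L)+\|T(z-x_L)\|^2\ge0$, we get

$$\sum_{k=1}^L\big(\phi(x_k)-\phi(z)\big)\le\|z\|^2-\sum_{k=1}^Lb(v_k). \tag{11}$$

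The left side is at least $L(-D-\phi(z))$. By (i), the right side is at most $\|z\|^2+\varepsilon D/\kappa$. Part (ii) follows because $1+\varepsilon/\kappa\le1/\kappa$.

Finally, $\mathbb S_\tau$ is non-expansive and $\|I-T_i^*T_i\|\le1$. Hence the map $x_{k-1}\mapsto x_k$ is non-expansive. It fixes $\hat x$, so $\|x_L-\hat x\|\le\|\hat x\|$, which gives (iii). □

Part (i) yields only $D\ge\kappa\|Tx_L\|^2/L$. To remove the factor $1/L$ we need a discrete inequality of Hardy type.

**Lemma 3.2.** *Let $h>1$, $\eta=h-1$ and $y_1,\dots,y_n\in\mathcal H$. Then*

$$\sum_{k=1}^n\Big(\frac{\eta k(\eta k+1)}h\|y_k\|^2+\|y_k+\dots+y_n\|^2\Big)\ge\frac hn\Big\|\sum_{k=1}^nky_k\Big\|^2 .$$

**Proof.** Denote the left side by $H_n$, and let $s_n=\sum_{k\le n}ky_k$. For $n=1$ there is equality. For $n\ge2$, expanding the squares gives

$$H_n-H_{n-1}=\frac{\eta(\eta n+1)}{hn}\|s_n-s_{n-1}\|^2+\frac{\|s_n\|^2-\|s_{n-1}\|^2}n .$$

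The induction hypothesis therefore implies

$$H_n\ge\frac{\|s_n\|^2}n+\frac{\eta n+1}n\Big(\frac{\|s_{n-1}\|^2}{n-1}+\frac\eta h\|s_n-s_{n-1}\|^2\Big).$$

By the Cauchy–Schwarz inequality, the last bracket is at least

$$\frac{\|s_n\|^2}{n-1+h/\eta}=\frac{\eta\|s_n\|^2}{\eta n+1}.$$

Hence $H_n\ge h\|s_n\|^2/n$. □

We can now prove the central estimate. As in performance estimation [6], the proof is a weighted sum of subgradient inequalities between pairs of iterates.

**Proposition 3.3 (descent of the last inner iterate).** *Under (3), for every $L\ge1$,*

$$\mathcal J(u)-\mathcal J(u+x_L)\ge\kappa\|Tx_L\|^2. \tag{12}$$

**Proof.** Suppose that (12) fails, and take a counterexample $(u,L)$ with $L$ minimal. Then $D<\kappa\|a\|^2$, so lemma 3.1(i) gives

$$\sum_{k=1}^L\|\alpha_k\|^2<\|a\|^2. \tag{13}$$

In particular $a\ne0$ and $n:=L-1\ge1$. Put

$$s=\sum_{k=1}^n\beta_k=\sum_{k=1}^nk\alpha_{k+1},\qquad P=\sum_{k=1}^L\big(b(v_k)+\psi_k+\|\beta_k\|^2\big).$$

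With $z=0$, inequality (8) reads $D\ge\psi_k+2b(v_k,x_k)+\|a-\beta_k\|^2$. Since $D<(1-2\varepsilon)\|a\|^2$,

$$-2\varepsilon\|a\|^2>\psi_k+2b(v_k,x_k)+\|\beta_k\|^2-2\langle a,\beta_k\rangle,\qquad 1\le k\le L. \tag{14}$$

We sum over $k$ and use the identity $\sum_k2b(v_k,x_k)=b(x_L)+\sum_kb(v_k)$. This yields

$$-2\varepsilon L\|a\|^2>b(x_L)+P-2\langle a,s\rangle. \tag{15}$$

With $z=x_L$, inequality (8) reads $2b(v_k,x_L-x_k)\ge\psi_k+\|\beta_k\|^2$. Summation and the same identity give

$$b(x_L)\ge P. \tag{16}$$

*Case 1: $\kappa\le1/2$.* For $1\le k\le n$, the last $L-k$ steps form a shorter inner loop based at $u+x_k$. By minimality, $\psi_k\ge\kappa\|\beta_k\|^2$. Together with (13), this gives

$$P\ge-\varepsilon\|a\|^2+\frac{1+\kappa}n\|s\|^2.$$

From (15) and (16) we deduce

$$\varepsilon n\|a\|^2<\langle a,s\rangle-\frac{1+\kappa}n\|s\|^2\le\frac{n\|a\|^2}{4(1+\kappa)}.$$

Thus $2(1-\kappa^2)<1$, a contradiction.

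*Case 2: $1/2<\kappa\le9/10$.* Here we need a finer bound for $P$. By (10),

$$b(v_k)-b(v_{k+1})\ge b(v_k-v_{k+1})+2\|\alpha_{k+1}\|^2\ge2\|\alpha_{k+1}\|^2-\varepsilon\|\alpha_k-\alpha_{k+1}\|^2 .$$

For $F_k=b(v_k)+2\varepsilon\|\alpha_k\|^2$, the parallelogram identity turns this into

$$F_k-F_{k+1}\ge2\kappa\|\alpha_{k+1}\|^2+\varepsilon\|\alpha_k+\alpha_{k+1}\|^2,\qquad1\le k\le n. \tag{17}$$

Since $\sum_{k=1}^L\psi_k=\sum_{k=1}^L(k-1)(\psi_{k-1}-\psi_k)$, inequality (9) gives

$$P\ge\sum_{k=1}^L\Big((2k-1)F_k+\big[(2\kappa-1)(k-1)-2\varepsilon\big]\|\alpha_k\|^2+\|\beta_k\|^2\Big).$$

Moreover,

$$\sum_{k=1}^L(2k-1)F_k=L^2F_L+\sum_{k=1}^nk^2(F_k-F_{k+1}),\qquad F_L=b_+(v_L)+\varepsilon\|\alpha_L\|^2 .$$

Define $\zeta_k=k(\alpha_k+\alpha_{k+1})$ for $k\le n$, and $\zeta_L=L\alpha_L$. Using (13) and (17), we obtain

$$P\ge b_+(Lv_L)+\varepsilon Q-2\varepsilon\|a\|^2+H, \tag{18}$$

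where

$$Q=\sum_{k=1}^L\|\zeta_k\|^2,\qquad H=\sum_{k=1}^n\Big(\big[2\kappa k^2+(2\kappa-1)k\big]\|\alpha_{k+1}\|^2+\|\beta_k\|^2\Big).$$

We bound $Q$ and $H$ from below. We have $a=\sum_{k\le L,\ k\text{ odd}}\zeta_k/k$. Since $L\ge2$ and $\sum_kk^{-2}\le2$,

$$\langle\zeta_L,a\rangle\le\frac12\|\zeta_L\|^2+\sqrt2\,\|\zeta_L\|\Big(\sum_{k<L}\|\zeta_k\|^2\Big)^{1/2}\le Q. \tag{19}$$

Next let $h=35\kappa/9$ and $\eta=h-1$. Then $1<h\le7/2$, and

$$\eta\le4\kappa-1,\qquad \frac{\eta^2}h=h\Big(1-\frac1h\Big)^2\le\frac{125}{63}\kappa<2\kappa .$$

Consequently

$$\frac{\eta k(\eta k+1)}h=k\Big(\frac{\eta^2}h(k-1)+\eta\Big)\le2\kappa k^2+(2\kappa-1)k.$$

Lemma 3.2 with $y_k=\alpha_{k+1}$ now gives

$$H\ge h\|s\|^2/n. \tag{20}$$

It remains to combine these estimates. For $k=L$, inequality (14) says $-2\varepsilon\|a\|^2>2b(v_L,x_L)$. Add $2L$ times this inequality to $5/2$ times (15). By (16), $\frac52(b(x_L)+P)\ge b(x_L)+4P$. Hence, by (18),

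$$\begin{aligned}
-9\varepsilon L\|a\|^2&>b(x_L)+4b(Lv_L,x_L)+4P-5\langle a,s\rangle\\
&\ge b_+(x_L+2Lv_L)+4\varepsilon\big(Q-\langle\zeta_L,a\rangle\big)-9\varepsilon\|a\|^2+4H-5\langle a,s\rangle .
\end{aligned}$$

The first two terms in the last line are non-negative, the second by (19). With (20) we conclude that

$$9\varepsilon n\|a\|^2<5\langle a,s\rangle-\frac{4h}n\|s\|^2\le\frac{25n}{16h}\|a\|^2 .$$

Thus $\varepsilon h<25/144$. But

$$\varepsilon h=\frac{35}{18}\kappa(1-\kappa)\ge\frac7{40}>\frac{25}{144},$$

which is a contradiction. □

**Remarks**

1. For $\rho\ge20/19$ the constant in (12) is optimal. Equality holds for $L=1$ on a one-dimensional subdomain with $\|T_i\|^2=\rho$, provided that the coefficient stays positive.
2. The proof uses the penalty only through (8). It therefore applies to proximal gradient steps with any proper, convex, lower semicontinuous penalty, started in its domain.

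Very short inner loops admit a constant larger than one.

**Lemma 3.4.** *If $\rho<1$ and $L\le2$, then $D\ge\big(1+(1-\rho)^2/4\big)\|Tx_L\|^2$.*

**Proof.** Put $m=1-\rho$ and $X=D-\|a\|^2$, and note that $b(v)\ge m\|Tv\|^2$. If $L=1$, then (9) gives $X\ge2m\|a\|^2$.

Let $L=2$. Inequality (8) with $k=2$ and $z=0$, together with (10), gives

$$X\ge2b(v_2,v_1+v_2)\ge2\|\alpha_2\|^2.$$

Summing (9) gives

$$X\ge2m\|\alpha_1\|^2-2\langle\alpha_1,\alpha_2\rangle\ge m\|\alpha_1\|^2-\|\alpha_2\|^2/m .$$

Hence $\|\alpha_1\|^2\le3X/(2m^2)$, and $\|a\|^2\le2\|\alpha_1\|^2+2\|\alpha_2\|^2\le4X/m^2$. □

### 3.2. Growth of the functional around its minimizers

We use the following case of Hoffman's theorem [9]. Let $\mathcal C$ be a polyhedral cone in a finite-dimensional space, and let $T$ be linear on that space. Then there is a constant $c_H$ such that, for all $y,w\in\mathcal C$, some $v\in\mathcal C$ satisfies

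$$Tv=Tw,\qquad\|v-y\|\le c_H\|T(w-y)\|. \tag{21}$$

Parts (i) and (ii) of the next lemma are versions of the estimates in [2, 3, 8]. Part (iii) will allow us to treat unbounded inner counts.

**Lemma 3.5.** *There is a finite set $\Gamma\subset\Lambda$ with the following property. For each $R>0$ there is a constant $C$ such that, whenever $e(u)\le R$:*

*(i) $\sum_{\lambda\notin\Gamma}|u_\lambda|\le Ce(u)$;*

*(ii) $\operatorname{dist}(u,\mathcal M)\le C\sqrt{e(u)}$;*

*(iii) for each $i$, the function $x\mapsto\mathcal J(u+x)$ on $\ell_2(\Lambda_i)$ has a minimizer of norm at most $C\sqrt{e(u)}$.*

**Proof.** Fix $u^*\in\mathcal M$, and let $p=2T^*(g-Tu^*)$. Optimality gives $|p_\lambda|\le\tau$ and $p_\lambda u^*_\lambda=\tau|u^*_\lambda|$. Hence

$$e(u)=\|T(u-u^*)\|^2+\sum_\lambda\big(\tau|u_\lambda|-p_\lambda u_\lambda\big). \tag{22}$$

Since $p\in\ell_2(\Lambda)$, the set $\Gamma=\{\lambda:|p_\lambda|=\tau\}$ is finite, and $|p_\lambda|\le\tau-\delta$ outside $\Gamma$ for some $\delta\in(0,\tau]$. Consider the cone

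$$\mathcal C=\{v:\operatorname{supp}v\subset\Gamma,\ p_\lambda v_\lambda\ge0\text{ for all }\lambda\},$$

which contains $u^*$. For $v\in\mathcal C$ we have $\tau\|v\|_1=2\langle g-Tu^*,Tv\rangle$. Thus elements of $\mathcal C$ with the same image under $T$ have the same $\ell_1$ norm.

Write $u=u'+u''$, where $u'\in\mathcal C$ retains the components with $\lambda\in\Gamma$ and $p_\lambda u_\lambda\ge0$. By (22),

$$\|T(u-u^*)\|\le\sqrt{e(u)},\qquad\|u''\|\le\|u''\|_1\le e(u)/\delta\le\sqrt{Re(u)}/\delta. \tag{23}$$

This proves (i). Apply (21) with $y=u'$ and $w=u^*$. The resulting $v$ has the same image and $\ell_1$ norm as $u^*$, so $v\in\mathcal M$. Then (23) gives (ii).

For (iii), let $w$ minimize $\mathcal J$ on $u+\ell_2(\Lambda_i)$. Since $e(w)\le e(u)$, the bounds (23) also hold with $w$ in place of $u$ on their left sides. As $w-u=w_i-u_i$, it follows that $\|T(w_i'-u_i')\|\le C\sqrt{e(u)}$.

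Apply (21) to the cone $\mathcal C\cap\ell_2(\Lambda_i)$. After enlarging $C$, we obtain an element $v$ of this cone with

$$Tv=Tw_i',\qquad\|v\|_1=\|w_i'\|_1,\qquad\|v-u_i'\|\le C\sqrt{e(u)}.$$

Replacing $w_i$ by $v+w_i''$ preserves $Tw$ and does not increase $\|w\|_1$. Hence $v+w_i''-u_i$ is a minimizing correction, and (23) bounds its norm as required. □

## 4. The parallel domain decomposition method

### 4.1. Linear convergence of the parallel algorithm

Fix $R>0$. For a vector of inner counts $\mathbf L=(L_1,\dots,L_N)$, define

$$\|z\|_{\mathbf L}^2=\sum_{i=1}^N\Big(\|Tz_i\|^2+\frac{\|z_i\|^2}{L_i}\Big),\qquad K_{\mathbf L}=\sup_{0<e(u)\le R}\ \inf_{u^*\in\mathcal M}\frac{\|u-u^*\|_{\mathbf L}^2}{e(u)}. \tag{24}$$

Since $\|z\|_{\mathbf L}^2\le3\|z\|^2$, lemma 3.5(ii) shows that $K_{\mathbf L}\le K_{(1,\dots,1)}<\infty$.

**Theorem 4.1 (linear convergence).** *Assume (3), (4), $0<\theta\le1$, and one of the following conditions:*

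*(a) $\theta\omega<\min\{19/10,\,2/\rho\}$, with arbitrary inner counts;*

*(b) $\rho<1$ and $\theta\omega\le2$, with all inner counts at most two.*

*Then there is $\gamma>0$, depending only on $\rho$ and $\theta\omega$, such that every sequence (6) with $e(u^{(0)})\le R$ satisfies*

$$e(u^{(n+1)})\le\Big(1-\frac{\gamma\theta}{2+4K_{\mathbf L^{(n)}}}\Big)e(u^{(n)}). \tag{25}$$

*The whole sequence converges to some $u^{(\infty)}\in\mathcal M$, and*

$$\|u^{(n)}-u^{(\infty)}\|_1\le Cq^{n/2},$$

*where $C$ and $q<1$ do not depend on the inner counts.*

**Proof.** Let $\bar\kappa=\kappa$ in case (a), and $\bar\kappa=1+(1-\rho)^2/4$ in case (b). In both cases $\theta\omega<1+\bar\kappa$. Thus

$$\sigma=1-\frac{(\theta\omega-1)_+}{\bar\kappa}\qquad\text{and}\qquad\gamma=\sigma\kappa$$

are positive. Consider one step from a point $u$ with $e(u)\le R$, using counts $\mathbf L$. Write $d_i=d_i(u,L_i)$, $d=\sum_id_i$ and $D_i=\mathcal J(u)-\mathcal J(u+d_i)$. By proposition 3.3 or lemma 3.4,

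$$D_i\ge\bar\kappa\|Td_i\|^2. \tag{26}$$

The function

$$G(z)=\mathcal J(u+z)-\mathcal J(u)-\|Tz\|^2=2\langle Tu-g,Tz\rangle+\tau\|u+z\|_1-\tau\|u\|_1$$

is convex, vanishes at zero, and satisfies $G(z)=\sum_iG(z_i)$. Using $\theta\le1$, (4) and (26), we find

$$\begin{aligned}
\mathcal J(u)-\mathcal J(u+\theta d)&\ge-\theta G(d)-\theta^2\|Td\|^2\\
&\ge\theta\sum_i\big(D_i-(\theta\omega-1)\|Td_i\|^2\big)\ge\theta\sigma\sum_iD_i .
\end{aligned}\tag{27}$$

Summing lemma 3.1(ii) over the subdomains and using the additivity of $G$, we obtain for every $z$

$$\sum_iD_i\ge\kappa\big(\mathcal J(u)-\mathcal J(u+z)-\|z\|_{\mathbf L}^2\big). \tag{28}$$

Take $z=t(u^*-u)$ with $t=1/(1+2K_{\mathbf L})$, and optimize over $u^*\in\mathcal M$. Convexity of $\mathcal J$ gives

$$\sum_iD_i\ge\kappa(t-t^2K_{\mathbf L})\,e(u)\ge\frac{\kappa\,e(u)}{2+4K_{\mathbf L}} .$$

Together with (27), this proves (25). In particular, $e(u^{(n)})\le Rq^n$ with $q=1-\gamma\theta/(2+4K_{(1,\dots,1)})$.

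Lemmas 3.1(iii) and 3.5(iii) give

$$\|u^{(n+1)}-u^{(n)}\|\le2NC\sqrt{e(u^{(n)})}.$$

Hence $u^{(n)}$ converges in $\ell_2(\Lambda)$ at the rate $q^{n/2}$. Its limit belongs to $\mathcal M$ by lower semicontinuity, and is supported in $\Gamma$ by lemma 3.5(i). The same lemma gives

$$\|u^{(n)}-u^{(\infty)}\|_1\le\sqrt{\#\Gamma}\,\|u^{(n)}-u^{(\infty)}\|+Ce(u^{(n)}),$$

which completes the proof. □

**Remark.** Suppose that $N=2$, $\|T\|<1$, and $|\langle Tz_1,Tz_2\rangle|\le c\|Tz_1\|\|Tz_2\|$ for all $z$, with $c<9/10$. Then one can take $\omega=1+c$, so the unaveraged method converges for arbitrary inner counts.

### 4.2. Periodic orbits of the parallel algorithm

We build counterexamples by coupling small local problems. A *model* consists of a symmetric positive definite matrix $A$, a set of coordinates called *free*, a threshold $t>0$, a count $L$ and a vector $\xi\ne0$. Let $\Psi$ be multiplication by $I-A$, followed by soft thresholding at level $t$ of the non-free coordinates only. We require that $\xi$ and $\xi'=\Psi^L(\xi)$ vanish on the non-free coordinates.

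Write $(v,w)=\langle Av,w\rangle$. For $0<\theta\le1$, put

$$x=\frac\theta2(\xi-\xi'),\qquad y=\xi-x .$$

If $(x,y)>0$, we say that the model has *weight*

$$\pi=\frac{(x,y)}{(x,y)+(y,y)}=\frac\theta2\Big(1-\frac{(\xi',y)}{(\xi,y)}\Big)\in(0,1).$$

**Lemma 4.2.** *Suppose that $N$ models have weights with $\sum_i\pi_i>1$, and that at most one of them has non-free coordinates. Then there is a finite-dimensional problem (1), with $T$ invertible and $T_i^*T_i=A_i$, for which (6) with the counts $L_i$ has an orbit of period two.*

**Proof.** Put $m_i=\pi_i/\sum_j\pi_j<\pi_i$. Multiplying the vector and the threshold of a model by the same positive number does not change its weight. We may therefore assume $(x_i,y_i)_i=m_i(1-m_i)$. At most one threshold is relevant, so we may also assume that all thresholds equal $t$. Set $\tau=2t$.

The vectors $w_i=y_i/(1-m_i)$ satisfy

$$(w_i,x_i)_i=m_i,\qquad(w_i,w_i)_i=\frac{m_i}{1-m_i}\cdot\frac{1-\pi_i}{\pi_i}<1 .$$

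Hence there is an invertible square matrix $T$ with

$$\|Tz\|^2=\sum_i\big[(z_i,z_i)_i-(w_i,z_i)_i^2\big]+\Big(\sum_i(w_i,z_i)_i\Big)^2 .$$

The diagonal blocks of $T^*T$ are the $A_i$. For $x=(x_1,\dots,x_N)$, the identity $\sum_im_i=1$ gives

$$(T^*Tx)_i=A_i\big(x_i+(1-m_i)w_i\big)=A_i\xi_i .$$

Let $f$ be the indicator vector of the free coordinates. Put $\bar u=Mf$ with $M>0$, and define $g$ by $T^*g=T^*T\bar u+tf$. At $u=\bar u+x$, and with current local correction $z$, the argument of $\mathbb S_\tau$ in (5) is

$$(\bar u_i-y_i+tf_i)+(I-A_i)(\xi_i+z).$$

The first bracket vanishes on the non-free coordinates. If $M$ is large enough, the free coordinates of this vector exceed $t$ throughout the finitely many inner steps, and thresholding just subtracts $t$ from them. The next correction $z^+$ thus satisfies $\xi_i+z^+=\Psi_i(\xi_i+z)$.

It follows that $d_i(u,L_i)=\xi_i'-\xi_i=-2x_i/\theta$. Hence (6) maps $\bar u+x$ to $\bar u-x$. The maps $\Psi_i$ are odd, so for large $M$ the same calculation maps $\bar u-x$ back to $\bar u+x$. Finally, $x\neq0$ because $(x_i,y_i)_i>0$. □

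A one-dimensional model with a free coordinate and $0<A<2$ has weight

$$\pi=\frac\theta2\big(1-(1-A)^L\big). \tag{29}$$

For $A<1$ this is less than $\theta/2$. Thresholding can produce a larger weight. Suppose that a model satisfies

$$\chi:=-\frac{(\xi+\xi',\xi')}{(\xi,\xi)}>0 .$$

Then $(\xi,\xi')<0$, and the Cauchy–Schwarz inequality gives $(\xi',\xi')<(\xi,\xi)$. Since $y=(1-\theta/2)\xi+(\theta/2)\xi'$ and $\theta\le1$,

$$0<(\xi,y)\le(1-\theta/2)(\xi,\xi),\qquad(\xi',y)\le-(1-\theta/2)\chi\,(\xi,\xi).$$

Therefore $(x,y)>0$, and

$$\pi\ge\frac\theta2(1+\chi). \tag{30}$$

**Lemma 4.3.** *There are three-dimensional models with the following properties.*

*(i) For every $L\ge3$, there is one with $\|A\|<1$ and $\chi>0$.*

*(ii) For $0<\nu\le1/6$ and all sufficiently large $L$, there is one with $\|A\|\le5\nu$ and $\chi\ge c_\nu(1-2\nu)^L$, where $c_\nu>0$ does not depend on $L$.*

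**Proof.** In both models the first two coordinates are free and the third is not.

(i) Let $\mu=1/100$ and $t=4$, and take

$$I-A=\begin{pmatrix}4\mu^2&0&\mu\\0&1/2&-1/4\\\mu&-1/4&1/2\end{pmatrix},\qquad\xi=(13/\mu,\,4,\,0).$$

The matrix $A$ is positive definite by diagonal dominance. So is $I-A$, since the Schur complement of its upper $2\times2$ block equals $1/8$. Thus $\|A\|<1$. We compute

$$\Psi(\xi)=(52\mu,\,2,\,8),\qquad\Psi^2(\xi)=(8\mu+208\mu^3,\,-1,\,0),$$

where the number thresholded in the second step is $7/2+52\mu^2<4$. In all later steps, the number thresholded has modulus at most $9\mu^2+1/4$. Hence

$$\xi'=\big((8\mu+208\mu^3)\,2500^{2-L},\ -2^{2-L},\ 0\big).$$

For $L\ge3$ it follows that

$$(\xi+\xi',\xi')\le126\cdot2500^{2-L}-\tfrac32\cdot2^{2-L}<0 .$$

(ii) Take

$$A=\nu\begin{pmatrix}3&0&-1\\0&2&1\\-1&1&3\end{pmatrix},\qquad\xi=(\nu^{-2},\,\nu,\,0),\qquad t=\nu^{-1}-1-\nu^2 .$$

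By Gershgorin's theorem, the spectrum of $A$ lies in $[\nu,5\nu]$. We have

$$\Psi(\xi)=\big((1-3\nu)\nu^{-2},\ (1-2\nu)\nu,\ 1\big).$$

The number thresholded in the second step is $\nu^{-1}-2-3\nu-(1-2\nu)\nu^2\in(0,t)$. Thus $\Psi^2(\xi)=(c_1,-c_2,0)$, where

$$c_1=(1-3\nu)^2\nu^{-2}+\nu,\qquad c_2=4\nu^2(1-\nu).$$

In later steps the number thresholded is positive and at most $\nu(c_1+c_2)<\nu^{-1}-4<t$. Therefore

$$\xi'=\big(c_1(1-3\nu)^{L-2},\ -c_2(1-2\nu)^{L-2},\ 0\big).$$

As $L\to\infty$, this gives $(\xi+\xi',\xi')=-2\nu^2c_2(1-2\nu)^{L-2}(1+o(1))$. □

**Theorem 4.4 (periodic orbits).** *Let $N\ge2$. In each of the following situations, there is a finite-dimensional problem with invertible $T$ for which (6) has an orbit of period two.*

*(i) $0<\rho<2$, $2/(N\rho)<\theta\le1$, and all counts equal one. The problem can be chosen with $\|T_i\|^2=\rho$.*

*(ii) The counts are fixed, $\max_iL_i\ge3$, and $\theta_0<\theta\le1$, where $\theta_0<2/N$ depends on $N$ and the counts. The problem can be chosen with $\max_i\|T_i\|<1$.*

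*(iii) $0<\rho<2$, all counts equal a sufficiently large $L$ (depending on $N$ and $\rho$), and $\theta_0<\theta\le1$, where $\theta_0<2/N$ depends on $N$, $\rho$ and $L$. The problem can be chosen with $\|T\|^2<\rho$.*

**Proof.** For (i), take $N$ one-dimensional models with $A=\rho$. By (29), their weights sum to $N\theta\rho/2>1$, so lemma 4.2 applies.

For (ii), use lemma 4.3(i) on one subdomain with at least three inner steps. On the others, use one-dimensional models with $A_j<1$ so close to one that $\sum_j(1-A_j)^{L_j}\le\chi/2$.

For (iii), choose $\nu\le1/6$ with $5N\nu<\rho$. Use lemma 4.3(ii) on one subdomain, and one-dimensional models with $A_j=3\nu$ on the others. For large $L$ we have $(N-1)(1-3\nu)^L\le\chi/2$. Moreover, $\|T\|^2\le N\max_i\|A_i\|<\rho$.

In both (ii) and (iii), formulas (29) and (30) give $\sum_i\pi_i\ge\frac\theta2(N+\chi/2)$. Lemma 4.2 therefore applies whenever $\theta>\theta_0:=2/(N+\chi/2)$. □

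Minimizers are fixed points of (6), so neither point of such an orbit is a minimizer. For $N=2$, $\rho=1$ and $\theta=1$, part (iii) gives a problem in $\mathbb R^4$ that satisfies the hypotheses of [7] and on which the unaveraged algorithm cycles.

Let $\theta^*(N,\rho)$ be the supremum of the $\bar\theta\le1$ such that (6) converges for every $\theta\in(0,\bar\theta]$, every problem satisfying (3), every starting point in $\ell_1(\Lambda)$ and all inner counts. Theorem 4.1 with $\omega=N$ and theorem 4.4 give the following.

**Corollary 4.5 (relaxation threshold).** *For every $N\ge2$,*

$$N\theta^*(N,\rho)=\frac2\rho\quad\text{if }\ \frac{20}{19}\le\rho<2,\qquad\quad\frac{19}{10}\le N\theta^*(N,\rho)<2\quad\text{if }\ 0<\rho<\frac{20}{19}.$$

*Moreover, the method with $\theta=2/N$ and fixed counts converges for all problems with $\max_i\|T_i\|<1$ and all starting points in $\ell_1(\Lambda)$ if and only if $\max_iL_i\le2$.*

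The last equivalence concerns the local normalization $\max_i\|T_i\|<1$. Under the stronger condition $\|T\|<1$, we have not determined the smallest count that permits a cycle.

## 5. On the cost of the inner iterations

The condition number (24) also limits how fast the method can contract. Fix the counts $\mathbf L$, let $u^+$ be the result of one step (6) from $u$, and put

$$q_{\mathbf L}=\sup_{0<e(u)\le R}\frac{e(u^+)}{e(u)} .$$

Park [15] has obtained an exact variational formula for a contraction factor of successive methods, taken over all data, when the local problems are defined by fixed linear operators and convex terms. The next estimate holds only up to constants, but it concerns the parallel method with nonlinear inner loops. The summation used for its lower bound is standard; see [2] and [15, lemma 3.2].

**Theorem 5.1 (two-sided rate).** *Under the hypotheses of theorem 4.1, and with the same $\gamma$,*

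$$\frac{\gamma K_{\mathbf L}}{8\theta}\le\frac1{1-q_{\mathbf L}}\le\frac{2+4K_{\mathbf L}}{\gamma\theta}.$$

**Proof.** The upper bound is (25). For the lower bound, start from any $u^{(0)}$ with $0<e(u^{(0)})\le R$, and write $e_n=e(u^{(n)})$. Proposition 3.3 and lemma 3.1(i) give $\kappa\|d\|_{\mathbf L}^2\le2\sum_iD_i$. By (27),

$$\|u^{(n+1)}-u^{(n)}\|_{\mathbf L}^2\le\frac{2\theta}\gamma(e_n-e_{n+1}).$$

Since $e_n-e_{n+1}\ge(1-q_{\mathbf L})e_n$, we also have

$$\sqrt{e_n-e_{n+1}}\le\frac{2(\sqrt{e_n}-\sqrt{e_{n+1}})}{\sqrt{1-q_{\mathbf L}}}.$$

Summing over $n$, we obtain

$$\|u^{(0)}-u^{(\infty)}\|_{\mathbf L}^2\le\frac{8\theta e_0}{\gamma(1-q_{\mathbf L})}.$$

As $u^{(\infty)}\in\mathcal M$, the claim follows from (24). □

To read off the trade-off, suppose that the minimizer $u^*$ is unique and non-zero, and that all counts equal $L$. Put

$$K'=\sup_{0<e(u)\le R}\frac{\sum_i\|T(u_i-u_i^*)\|^2}{e(u)},\qquad K''=\sup_{0<e(u)\le R}\frac{\|u-u^*\|^2}{e(u)} .$$

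The first constant measures the quality of the splitting, while the second does not depend on it. The definitions give

$$\tfrac12(K'+K''/L)\le K_{\mathbf L}\le K'+K''/L.$$

A small perturbation of one non-zero component of $u^*$ in (22) shows that $K'\ge1$. Under condition (a) of theorem 4.1, it follows that

$$\frac1{1-q_{\mathbf L}}\asymp\frac1\theta\Big(K'+\frac{K''}L\Big),$$

with constants depending only on $\gamma$. Increasing $L$ beyond $K''/K'$ therefore improves this quantity by at most a constant factor.

If an outer step costs $W_0+LW_1$ with $W_0,W_1>0$, the resulting work estimate is proportional to $(W_0+LW_1)(K'+K''/L)$. Over real $L>0$ it is smallest at

$$L=\sqrt{\frac{W_0K''}{W_1K'}}.$$

This describes the worst-case trade-off up to constants. Evaluating $K'$ and $K''$ still requires information about the particular problem.

## 6. Variants of the method

The same local estimates apply to the sequential algorithm. In finite dimensions and with bounded counts, results of this type belong to the theory of [12, 16].

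**Theorem 6.1 (sequential algorithm).** *Assume (3). For every $u^{(0)}\in\ell_1(\Lambda)$ and arbitrary inner counts, the sequence (7) converges linearly in $\ell_1(\Lambda)$ to a minimizer, with constants independent of the counts.*

**Proof.** Choose $R>e(u^{(0)})$. Consider one sweep from $u$, with corrections $d_i$ and total decrease $\Delta=\sum_iD_i$. For every $z\in\ell_1(\Lambda)$,

$$\mathcal J(u^{[i-1]}+z_i)-\mathcal J(u^{[i-1]})=\mathcal J(u+z_i)-\mathcal J(u)+2\sum_{j<i}\langle Td_j,Tz_i\rangle .$$

By proposition 3.3, the sum over $i$ of the last terms is at most

$$\sum_j\|Td_j\|^2+N^2\sum_i\|Tz_i\|^2\le\Delta/\kappa+N^2\|z\|_{\mathbf L}^2 .$$

Summing lemma 3.1(ii) therefore gives, in place of (28),

$$2\Delta\ge\kappa\big(\mathcal J(u)-\mathcal J(u+z)-(1+N^2)\|z\|_{\mathbf L}^2\big).$$

Taking $z=t(u^*-u)$ with $t=1/(1+2(1+N^2)K_{\mathbf L})$ and optimizing over $u^*\in\mathcal M$, we get

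$$\Delta\ge\frac{\kappa\,e(u)}{4+8(1+N^2)K_{\mathbf L}}.$$

Since $e(u^{[i-1]})\le e(u)$, lemmas 3.1(iii) and 3.5(iii) give $\|d_i\|\le2C\sqrt{e(u)}$. We conclude as in theorem 4.1. □

Theorems 4.1 and 6.1 prove the conjecture of [7] that the accumulation point is unique. The conjecture that it equals the limit of (2) is false.

**Example.** Let $T=(\frac12,\frac12,\frac12)$, $g>\tau$, $\Lambda_1=\{1\}$, $\Lambda_2=\{2,3\}$ and $u^{(0)}=0$. Use two inner steps on each subdomain. As long as $u\ge0$ and $r=g-\tau-Tu>0$, a thresholding step adds $r/2$ to each updated component. The local corrections are therefore $7r/8$ on $\Lambda_1$ and $(3r/4,3r/4)$ on $\Lambda_2$.

The parallel method with $\theta=1/2$ multiplies $r$ by $13/32$ at each outer step, and its limit is a positive multiple of $(7,6,6)$. The sequential method multiplies $r$ by $9/16$ and then by $1/4$, and its limit is a positive multiple of $(56,27,27)$. By symmetry, the limit of (2) has three equal components.

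Finally, when $\rho<1$, the weight $2/N$ becomes admissible if each subdomain returns the mean of its inner iterates.

**Theorem 6.2 (averaged inner iterates).** *In (6), replace each correction $x_L$ by $\bar x=L^{-1}\sum_{k=1}^Lx_k$. Assume (3) with $\rho<1$, (4), $0<\theta\le1$, $\theta\omega\le2$, and bounded inner counts. Then, for every $u^{(0)}\in\ell_1(\Lambda)$, the iterates converge linearly in $\ell_1(\Lambda)$ to a minimizer.*

**Proof.** We have $b(v)\ge(1-\rho)\|Tv\|^2\ge0$. Average (8) over $k$ with $z=0$. Convexity and the bound $\|T\bar x\|^2\le L\sum_k\|\alpha_k\|^2$ give

$$-\phi(\bar x)\ge\|T\bar x\|^2+\frac1L\Big(b(x_L)+\sum_{k=1}^Lb(v_k)\Big)\ge\Big(1+\frac{1-\rho}{L^2}\Big)\|T\bar x\|^2 .$$

Thus (26) holds with a fixed $\bar\kappa>1$. By (11) and convexity, $-\phi(\bar x)\ge-\phi(z)-\|z\|^2/L$. Since also $-\phi(\bar x)\ge0$, lemma 3.1(ii) holds for $\bar x$. Lemma 3.1(iii) holds for $\bar x$ by the triangle inequality. These are the only properties of the corrections used in the proof of theorem 4.1, which therefore applies. □

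For $L=1$ this variant coincides with (6). By theorem 4.4(i), with $\rho$ close to one and $N\ge3$, the constant $2$ in theorem 6.2 cannot be increased.
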